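# The Online Coupon-Recall Problem and the Limits of Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifelong reinforcement-learning agent is not told which of its past tasks, if any, it is facing. Brunskill and Li (2015) showed that $T$ adversarially ordered tasks of length $H$, drawn from $C$ unknown MDPs, can be solved with $\tilde O(\kappa CT+CH\sqrt T)$ mistakes, where $\kappa$ is the cost of telling two MDPs apart. We determine how far this bound can be improved. We assign an explicit cost to every task sequence, give a single algorithm that attains it on long tasks, and prove a lower bound that matches it up to logarithmic factors. With $S$ states and $A$ actions, the worst case is $\tilde\Theta(\kappa CT+\sqrt{\kappa\,SA\,CHT})$. The linear term vanishes when tasks arrive in few runs, and the dependence on $C$ vanishes under power-law frequencies. The first of these gains requires forgetting. Even with unlimited memory, an agent that stays competent on all earlier tasks makes linearly many mistakes on sequences where order $\sqrt T$ is attainable.

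## Introduction

In lifelong reinforcement learning (LLRL), an agent acts in a long sequence of related tasks, such as sessions with different users. Brunskill and Li (2015) analyzed the case in which each task is one of $C$ unknown Markov decision processes (MDPs), called *types*, and an adversary picks the order. They abstracted the discovery of new types as an online coupon-collector problem (OCCP) and derived the sample-complexity bound

$$\tilde O\big(\kappa CT+CH\sqrt T\big),\qquad \kappa:=D/\Gamma^2, \tag{1}$$

where $D$ is the diameter and $\Gamma$ is the separation between types. Their lower bound concerns only the OCCP, and only the dependence on $T$. It does not say whether either term of (1) is necessary.

The OCCP also omits a cost. There, a collected coupon is free to keep. In LLRL, each stored type is one more hypothesis to rule out in every later task, which is the source of the term $\kappa CT$. An agent can save these tests by ceasing to look for a stale or rare type, but it may then fail to notice when that type returns.

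We resolve this trade-off in three steps. First, we formulate an *online coupon-recall problem*, in which both discovery and recognition have a price. We give a strategy whose loss is governed by an explicit cost $\Phi(\sigma)$ of the sequence $\sigma$ of types. Second, we carry this guarantee to MDPs and prove a matching lower bound that holds for all LLRL algorithms. Third, we derive tight rates for natural classes of sequences, and show that an agent that never forgets cannot attain them all.

**Related Work.** The closest work is Brunskill and Li (2015), which extends their analysis of i.i.d. tasks (2013). Nguyen and Mehta (2023) also allow adversarial order. They pay an identification cost proportional to $SA$ in every task, and show that it is needed by a class of cluster-then-learn algorithms when there are $\Theta(SA)$ types. For one task from a known set, Chen et al. (2022) give the pairwise elimination scheme that we adapt, and Mutti and Tamar (2024) show that linear dependence on the size of the set is unavoidable. Azizi et al. (2022) prove upper bounds for a probe-or-exploit game over bandit tasks. None of these gives a lower bound on cross-task exploration in MDPs, or tight bounds that adapt to how types recur.

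Recurring environments are also studied in prediction with long-term memory (Bousquet and Warmuth 2002; Zheng et al. 2019), where the goal is to track a sequence of actions. Gafni, Iyengar and Zeevi (2026) study recurring means that are observed passively, so that no exploration is involved.

Our proofs borrow several ideas. The cost $\Phi$ is built from paging with rejection penalties (Epstein et al. 2015), although no memory limit appears in our problem. Lemma 9 adapts the resource-augmentation argument of Sleator and Tarjan (1985). Random checks at several scales are familiar from nonstationary bandits (Auer, Gajane and Ortner 2019). The lower bound combines a tree of arms in the style of Jaksch, Ortner and Auer (2010) with the device of hiding a change in an under-sampled interval (Garivier and Moulines 2011).

## The Online Coupon-Recall Problem

### Formulation

The game has a known length $T$, a comparison cost $\kappa$, a probing cost $\kappa n$ with $n=2^J\ge2$, and a miss cost $H\ge\kappa n$. In round $t$:

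- The environment selects a type $M_t$, possibly depending on everything in earlier rounds.
- The learner chooses a *shortlist* $Q$ of previously reported types, and decides whether to probe.
- If the learner probes or $M_t\in Q$, the environment reports $W_t=M_t$. Otherwise it reports any member $W_t$ of $Q$, called an *impostor*, or nothing if $Q$ is empty.
- The learner suffers, without observing it, the loss

$$\kappa(|Q|-1)_+ \;+\; \kappa n\,\mathbb I\{\text{probe}\} \;+\; H\,\mathbb I\{M_t\notin Q\}.$$

Impostors reflect the fact that pairwise tests always produce a winner, even when every candidate is wrong.

### The Cost of a Sequence

Let $\sigma=(M_1,\dots,M_T)$ contain $C$ distinct types, with type $M$ occurring $T_M$ times. A *$k$-slot schedule* starts with $k$ empty slots. In any round it may *load* $M_t$ into a slot, overwriting the content. A round is *bypassed* if it has no load and $M_t$ is in no slot. For $\lambda\ge1$, define

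$$F_\sigma(k,\lambda):=\min_{k\text{-slot schedules}}\big\{\lambda\cdot\#\text{loads}+\#\text{bypassed rounds}\big\}.$$

A *budget* is a number $b\in\{n,n/2,n/4,\dots\}$, possibly below $1$. Let

$$G_\sigma(b):=\max_{0\le j\le J,\ 2^j\ge b}F_\sigma\big(2^j,\,2^j/b\big),\qquad
\Phi(\sigma):=\inf_b\big\{\kappa bT+H\,G_\sigma(b)\big\}.$$

To interpret this, consider a learner that makes $b$ comparisons per round on average. It can examine $k$ candidates once every $k/b$ rounds. A type that lies about $k$ places down its list is therefore missed about $k/b$ times, unless the type leaves sooner. Loads account for the first case and bypasses for the second.

**Lemma 1.**

(a) *$F_\sigma$ is nonincreasing in $k$ and nondecreasing in $\lambda$, and $F_\sigma(k,\mu)\ge\min\{1,\mu/\lambda\}F_\sigma(k,\lambda)$.*

(b) *$\max\{C,\min\{\lambda,T\}\}\le\sum_M\min\{T_M,\lambda\}\le F_\sigma(k,\lambda)\le T$. The middle inequality is an equality if at most $k$ types have $T_M>\lambda$.*

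(c) *$\Phi(\sigma)\ge\min\{\kappa bT,HG_\sigma(b)\}$ for every budget $b$. Also $\Phi(\sigma)\ge HG_\sigma(n)\ge CH$ and $\Phi(\sigma)\ge\sqrt{\kappa nHT}$.*

The proof is in Appendix A.

### Random-Depth Strategy

The strategy keeps first-in-first-out queues $Q_0,\dots,Q_J$, initially empty, with capacities $K_0=1$ and $K_j=8J2^j$ for $j\ge1$. The *depth* $d_t$ is the least $j$ with $M_t\in Q_j$ at the start of round $t$, or $J+1$ if there is none. Under budget $b$, round $t$ is *exposed* if $d_t=j+1$ for some $j\ge0$ with $2^j\ge b$.

> **Algorithm 1 (RandomDepth).** Set $Z=0$, and let $b$ be the smallest budget that is at least $\min\{n,\sqrt{nH/(\kappa T)}\}$. In each round:
>
> 1. Draw $\xi$ uniformly from $[0,1]$. Level $j\in\{0,\dots,J\}$ *fires* if $\xi\le\eta_j:=\min\{1,b2^{-j}\}$.
> 2. Shortlist $Q_0$ together with $Q_{j+1}$ for each fired level $j<J$. Probe if level $J$ fires. Receive $W_t$.
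> 3. If a probe shows that the round is exposed, add $1$ to $Z$.
> 4. For each fired level $j$ with $W_t\notin Q_j$, insert $W_t$ into $Q_j$, dropping the oldest entry if the queue is full.
> 5. If $b<n$ and $HnZ/b>\kappa bT$, double $b$ and reset $Z$ to $0$.

Throughout, $\iota:=\ln(16nT/\delta)$ for a confidence level $\delta\in(0,1)$.

**Theorem 2.** *Against any environment, with probability at least $1-\delta/2$, the loss of RandomDepth is $O(\iota^4\,\Phi(\sigma))$, where $\sigma$ is the realized sequence.*

The proof (Appendix B) has two obstacles. First, a miss at a deep level can insert impostors into shallower queues and cause further misses. The factor $J$ in the capacities keeps this effect from compounding. Second, the best schedule depends on the learner's coins when the environment is adaptive. We handle this by a union bound whose cost is charged to the schedule's own loads.

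## Application to PAC-MDP Lifelong RL

### Preliminaries

We use the model of Brunskill and Li (2015). All tasks share $S$ states, $A$ actions and a discount factor $\gamma$, and rewards lie in $[0,1]$. In each task the algorithm specifies a history-dependent policy, of which the first $H$ steps are executed. A step in state $s$ is a *mistake* if the value of this policy, given all observations and coin tosses so far, is below $V^*(s)-\epsilon$. We count mistakes over all $T$ tasks.

Let $\theta_M(s,a)\in\mathbb R^{S+1}$ list the transition probabilities and the mean reward of a pair $(s,a)$, and let $N$ bound the number of possible next states. Set $\kappa=D/\Gamma^2$. We take $SA\ge8$ and let $n$ be the largest power of two not exceeding $SA/4$. The assumptions are:

1. Any two types satisfy $\|\theta_M(s,a)-\theta_{M'}(s,a)\|_2>\Gamma$ at some pair, for a known $\Gamma\le1$.
2. In every type, any state can be reached from any other in expected time at most $D$, a known integer.
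3. $H\ge c_0\,SAD(\Gamma^{-2}+ND^2)\iota^2$ for a large absolute constant $c_0$.

The first two are those of Brunskill and Li. Up to logarithms, the third follows from the task length required in their Lemma 6.

### Recall in Lifelong RL

Algorithm 1 becomes an LLRL algorithm once comparisons and probes are implemented. A comparison travels repeatedly to a pair on which two stored models disagree, and takes $\tilde O(\kappa)$ steps. A knockout among the shortlisted types selects a winner. A probe then checks the winner at all $SA$ pairs, and explores from scratch only if a check fails. Appendix D gives the details.

### Sample-Complexity Analysis

No lower bound can hold for one fixed sequence, since an algorithm could have that sequence built in. We therefore compare $\sigma$ with the sequences that are essentially no more expensive for any number of slots and any load price. Write $\sigma'\preceq\sigma$ if both have length $T$ and

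$$F_{\sigma'}(k,\lambda)\le3F_\sigma(k,\lambda)\quad\text{for all }k\ge1,\ \lambda\ge1.$$

This implies $\Phi(\sigma')\le3\Phi(\sigma)$. With $\ell:=\lceil\log_2(2SHT)\rceil$, our lower bounds hold whenever

$$A\ge2,\quad S\ge2\ell,\quad D\ge8\ell,\quad N\ge2,\quad \Gamma\le\tfrac18,\quad \gamma\ge1-\tfrac1D,\quad \epsilon<\tfrac{\Gamma}{2D}. \tag{2}$$

**Theorem 3 (Lower bound).** *Under (2), there are MDPs $U_0,\dots,U_n$ satisfying Assumptions 1 and 2 with the following property. For every $\sigma$, there is a distribution over sequences $\sigma'\preceq\sigma$ of these MDPs on which every algorithm makes*

$$\Omega\big(\min\{\Phi(\sigma),\,\kappa nT\}/\ell\big)$$

*mistakes in expectation. This holds even if the algorithm knows the MDPs and the distribution.*

**Theorem 4 (Upper bound).** *Under Assumptions 1–3, there is an algorithm that, against any adversary and with probability at least $1-\delta$, makes*

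$$O\big(\iota^5\,\Phi(\sigma)+\iota\,C\zeta\big),\qquad \zeta:=\frac{SADN}{\epsilon^2(1-\gamma)^4},$$

*mistakes. It needs no information about $\sigma$ other than $T$.*

The term $C\zeta$ pays for learning each type once. A term of this kind also occurs in the proof of (1). Since $\Phi\ge CH$, it is absorbed when $H\ge\zeta$.

Taking $\delta=1/(HT)$ turns Theorem 4 into a bound in expectation. So, under both sets of conditions and with $H\ge\zeta$, **the minimax expected number of mistakes over $\{\sigma':\sigma'\preceq\sigma\}$ is $\tilde\Theta(\Phi(\sigma))$ for every $\sigma$ with $\Phi(\sigma)\le\kappa nT$.** For larger $\Phi$, Theorem 3 shows that the cost per task is $\tilde\Omega(SAD/\Gamma^2)$, as if every pair had to be tested in every task.

The lower bound rests on two results, proved in Appendix C. Each $U_i$ differs from $U_0$ only in the reward of one remote action. In the first result, earlier tasks may be regarded as part of the algorithm's initial state, so it applies anywhere in a sequence.

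**Lemma 5.** *Assume (2), and let $k\le n$ and $\lambda\le T$ be positive integers. Run any algorithm on $\lambda$ tasks. Let $E_0$ be its expected number of mistakes if all are $U_0$. Let $E_1$ be the same quantity if all are $U_i$, for a single $i$ drawn uniformly from $\{1,\dots,k\}$. Then*

$$E_0\ge\frac{\kappa k}{1408\,\ell}\qquad\text{or}\qquad E_0+E_1\ge\frac{\lambda H}{4}.$$

Call $\lambda$ consecutive copies of one of $U_1,\dots,U_k$ a *burst*.

**Proposition 6.** *Assume (2), and let $k\le n$, $\lambda$ and $r$ be positive integers with $r\lambda\le T$. There is a random sequence, equal to $U_0$ outside at most $r$ bursts, on which every algorithm makes $\Omega(\min\{\kappa kT/(\lambda\ell),\ r\lambda H\})$ mistakes in expectation.*

## Examples

In this section we assume (2), $H\ge\zeta$, and Assumptions 1–3 with $\delta=1/(HT)$. A *run* is a maximal stretch of tasks of one type. Proofs are in Appendix E.

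**Corollary 7.** *Let $3\le C\le n$, $C\le R\le T$ and $\beta>0$. For each class below, the minimax expected number of mistakes equals the stated rate up to logarithmic factors, provided that rate is at most $\kappa nT$. The algorithm of Theorem 4 attains all three.*

| Class of sequences | Rate |
|---|---|
| At most $C$ types | $\kappa CT+\sqrt{\kappa nCHT}$ |
| At most $C$ types and $R$ runs | $\min\{\kappa CT,\sqrt{\kappa CRHT}\}+\sqrt{\kappa nCHT}$ |
| For each $i$, all but at most $Ti^{-\beta}$ tasks belong to the $i$ commonest types; $T\ge nH/\kappa$ | $\kappa T\,(H/\kappa)^{1/(1+\beta)}$ |

The first row settles the worst case. The term $\kappa CT$ of (1) is optimal, while $CH\sqrt T$ can be reduced by a factor of order $\sqrt{CH/(\kappa n)}$ and no further. That reduction amounts to retuning the probing rate, so the main content of the row is its lower bound.

The other two rows improve on the leading term of (1). In the second, a return to a known type is cheaper than a discovery, but it is not free. In the third, the cost per task is independent of the number of types, which may grow polynomially in $T$.

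Finally, say that an algorithm *retains* a type at task $t$ if it would make at most $H/8$ expected mistakes were task $t$ of that type. Algorithms that test every discovered model in every task aim for this property.

**Corollary 8.** *Let $3\le C\le n$, and let $T$ be even with $T\ge4CH/(\kappa n)$. Let $\sigma$ consist of one run of each of $U_1,\dots,U_{C-1}$ in its first half, and of $U_0$ throughout its second half. Any algorithm that retains $U_1,\dots,U_{C-1}$ during the second half makes $\tilde\Omega(\kappa CT)$ expected mistakes on $\sigma$. The algorithm of Theorem 4 makes $\tilde O(\sqrt{\kappa nCHT})$.*

## Conclusions

The sample complexity of LLRL is governed by how types recur, and the number of types describes only the worst case. Discovery and recall turn out to be the same problem at different depths: a new type costs as much as a known type about $SA$ places down the list.

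Several gaps remain. We have not optimized the logarithmic factors or the term $C\zeta$. The lower bound is proved only in the range (2), which requires $HT$ to be at most exponential in $S$ and $D$. It also concerns worst-case MDPs, and families in which one test eliminates many types may admit smaller bounds.

## A. Proof for Lemma 1

(a) Extra slots may be left unused. The two claims about the load price hold for each schedule, hence for the minimum.

(b) Each type is either loaded at least once or always bypassed, which gives the middle inequality. Equality is attained by giving a permanent slot to each type with $T_M>\lambda$ and bypassing the rest. Bypassing every round costs $T$. The first inequality is immediate.

(c) By (a), $G_\sigma$ is nonincreasing. So a budget $b'\ge b$ has $\kappa b'T\ge\kappa bT$, and a budget $b'\le b$ has $G_\sigma(b')\ge G_\sigma(b)$. This proves the first claim and $\Phi\ge HG_\sigma(n)$. By (b), $G_\sigma(n)\ge C$ and $G_\sigma(b)\ge\min\{n/b,T\}$. Hence $\Phi\ge\min\{2\sqrt{\kappa nHT},HT\}\ge\sqrt{\kappa nHT}$, using $H\ge\kappa n$. ∎

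## B. Proofs for RandomDepth

### B.1 Technical Lemmas

A *phase* is the set of rounds played with one value of $b$. Let $\alpha_j:=2^j/(K_j+1)$. Then $\alpha_0=1/2$, and $\alpha_j\le1/(8J)$ for $j\ge1$.

**Lemma 9.** *Fix a phase, a level $j$, and a $2^j$-slot schedule with $L$ loads. Call an insertion good if $W_t=M_t$ and the round is not bypassed. If $Q_j$ receives $g$ good insertions and $h$ others during the phase, then $g\le2L+2\alpha_jh$.*

*Proof.* Cut these insertions into consecutive groups of $K_j+1$, the last possibly shorter. An inserted type is still in the queue when each of the next $K_j$ insertions is decided. So the types within a group are distinct.

Assign to each group the rounds from just after the previous group's last insertion to its own last insertion. For the first group, start from round $1$. The type of a good insertion was either loaded in these rounds or held in a slot when they began. The slots are empty at round $1$, and there are at most $(g+h)/(K_j+1)$ later groups. Thus $g\le L+\alpha_j(g+h)$, and $\alpha_j\le1/2$ gives the claim. ∎

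We also use a standard martingale bound. If indicators $I_t$ have conditional probabilities $p_t$ given the past, then each of

$$\sum I_t\le2\sum p_t+z,\qquad \sum p_t\le2\sum I_t+2z \tag{3}$$

fails with probability at most $e^{-z}$. This follows from Markov's inequality and the conditional bounds $\mathbb E e^{I_t}\le e^{2p_t}$ and $\mathbb E e^{-I_t}\le e^{-p_t/2}$.

### B.2 Proof for Theorem 2

Since $H\ge\kappa n$, every budget used satisfies $n/b\le\sqrt T$. In particular, at most $T$ budgets can occur. Note also that $J=O(\iota)$.

**Concentration.** Within the phase of budget $b$, define the following counts.

- $x_j$ is the number of rounds with $d_t=j+1$, and $y_j$ is the number of those in which level $j$ fires.
- $X_j:=\sum_{i\ge j}x_i$, with $X_{J+1}=0$, and $X$ is the number of exposed rounds.
- $u_j$ is the number of rounds with $d_t\ge j+2$ in which level $j$ fires.
- For a $2^j$-slot schedule with $L$ loads and $B$ bypassed rounds in total, $w$ is the number of bypassed rounds of the phase in which level $j$ fires.

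Let $Z$ be the final value of the counter in this phase. We apply (3), conditioning on everything before $\xi$ is drawn, to obtain

$$\eta_jx_j\le2y_j+2\iota,\qquad u_j\le2\eta_jX_{j+1}+\iota,\qquad w\le2\eta_jB+(L+1)\iota, \tag{4}$$

$$\#\{\text{rounds in which level }j\text{ fires}\}\le2\eta_jT+\iota, \tag{5}$$

$$Z\le2(b/n)X+\iota,\qquad (b/n)X\le2Z+2\iota. \tag{6}$$

We need the last inequality of (4) for all schedules at once. A schedule is a list of (round, slot) pairs, so at most $(nT)^L$ schedules have $L$ loads. For a fixed list, $M_1,\dots,M_t$ determine whether round $t$ is bypassed, so (3) applies. The total failure probability is at most $\sum_{L\ge0}(nT)^Le^{-(L+1)\iota}\le2e^{-\iota}$.

Over all budgets and levels, (4)–(6) therefore fail with probability at most $7(J+1)Te^{-\iota}\le\delta/2$. Assume from now on that they hold.

**Exposed rounds.** Fix $j$ with $2^j\ge b$, and put $\lambda=2^j/b=1/\eta_j\le T$. Take an optimal schedule for $F_\sigma(2^j,\lambda)$. Then $\lambda L+B\le G_\sigma(b)$, and $\lambda\le G_\sigma(b)$ by Lemma 1(b).

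Each round counted by $y_j$ reports $M_t$ and inserts it into $Q_j$, so $y_j\le g+w$. If an impostor is inserted into $Q_j$, then $j<J$ and the shortlist contained $Q_0,\dots,Q_{j+1}$, so $d_t\ge j+2$. Hence $h\le w+u_j$, and Lemma 9 gives

$$y_j\le2L+2w+2\alpha_ju_j.$$

Combining this with (4),

$$x_j\le(4+4\iota)\lambda L+8B+8\iota\lambda+8\alpha_jX_{j+1}\le16\iota\,G_\sigma(b)+8\alpha_jX_{j+1}.$$

Thus $X_j\le16\iota\,G_\sigma(b)+(1+8\alpha_j)X_{j+1}$. Since $\prod_j(1+8\alpha_j)\le5(1+1/J)^J\le5e$, downward induction on $j$ yields

$$X\le80e(J+1)\iota\,G_\sigma(b)=O\big(\iota^2G_\sigma(b)\big). \tag{7}$$

**Loss in a phase.** By (5) and $n\le bT$, comparisons and probes cost at most

$$\kappa\sum_{j<J}K_{j+1}(2\eta_jT+\iota)+\kappa n(2\eta_JT+\iota)=O(\iota^2\kappa bT).$$

In an unexposed round $M_t$ is always shortlisted, so misses cost at most $HX$.

If $b=n$, then $HX=O(\iota^2\Phi)$ by (7) and Lemma 1(c). If $b<n$, the choice of the initial budget gives $Hn/b\le\kappa bT$, and step 5 gives $Hn(Z-1)/b\le\kappa bT$. Then (6) yields $HX=O(\iota\kappa bT)$.

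**The last budget.** The initial budget satisfies $\kappa bT\le2\sqrt{\kappa nHT}\le2\Phi$. If a budget $b$ is doubled, then by (6), (7) and $n/b\le G_\sigma(b)$,

$$\kappa bT<HnZ/b\le2HX+\iota Hn/b=O\big(\iota^2HG_\sigma(b)\big).$$

Lemma 1(c) then gives $\kappa bT=O(\iota^2\Phi)$. So the last budget obeys this bound too. Summing the geometric series of phase losses gives $O(\iota^4\Phi)$. ∎

## C. Proofs for the Lower Bound

### C.1 The Hard MDPs

Put $p=4\ell/D\le1/2$ and $\Delta=\Gamma/D$. The states form a corridor $c_1,\dots,c_\ell$ and a balanced $A$-ary tree on the other $S-\ell$ states. Each task starts at $c_1$.

In the corridor, one action is *forward*. It pays $1/2-\Delta$, advances with probability $p$, and otherwise stays in place. Advancing from $c_\ell$ leads to the root of the tree. Every other corridor action is a *retreat*, which pays $1/2$ and leads to $c_1$.

In the tree, each child is reached by one action, which pays $1/2$. Every remaining action is an *arm*, which leads to $c_1$. There are more than $(S-\ell)(A-1)\ge SA/4\ge n$ arms, and a visit to the tree lasts at most $\ell$ steps.

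In $U_0$, every arm pays a Bernoulli$(1/2)$ reward. The MDP $U_i$ is identical except that arm $i$ has mean $1/2+2\Gamma$. Assumption 1 is clear. The diameter is at most $2\ell+\ell/p\le D$, and each pair has at most two successors.

The corridor is needed because an agent that explores with small probability can remain $\epsilon$-optimal. Here it must make $\ell$ such choices in a row, so mistake-free exploration almost never reaches an arm.

**Lemma 10.** *At every corridor state $s$, we have $V^*(s)-Q^*(s,a)\ge\Delta$ for the forward action in $U_0$, and for every retreat in $U_i$ with $i\ge1$.*

*Proof.* Subtract $1/2$ from all rewards. In $U_0$ we then have $V^*\equiv0$, which proves the first claim.

In $U_i$, consider the policy that repeatedly crosses the corridor and pulls arm $i$. One trip has length $\tau$ with $\mathbb E\tau\le D/4+\ell\le D/2$. Therefore

$$1-\mathbb E\gamma^\tau\le(1-\gamma)D/2\le1/2.$$

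The expected discounted reward of a trip is at least $2\Gamma\cdot\frac12-\Delta D/4=3\Gamma/4$. Hence

$$V^*(c_1)\ge\frac{3\Gamma/4}{(1-\gamma)D/2}\ge\frac{\Delta}{1-\gamma}.$$

From $c_1$, no action with positive mean reward is available before $c_j$ is reached. Since $V^*(c_j)\ge0$, it follows that $V^*(c_j)\ge V^*(c_1)$. The gap of a retreat is thus $V^*(c_j)-\gamma V^*(c_1)\ge(1-\gamma)V^*(c_1)\ge\Delta$. ∎

### C.2 Proof of Lemma 5

Call a corridor step *bold* if the algorithm's conditional probability of going forward exceeds $1/2$, and *timid* otherwise. This is the same function of the history in all the MDPs.

The value of any policy is at most the average of $Q^*$ over its next action. By Lemma 10 and $\epsilon<\Delta/2$, every bold step is a mistake in $U_0$, and every timid step is a mistake in $U_i$ for $i\ge1$.

**Arm pulls require mistakes.** Under $U_0$, let $v_j$, $f_j$ and $\psi_j$ be the expected numbers of steps, forward actions and bold steps at $c_j$. Then $f_j\le\psi_j+v_j/2$ and $\sum_j\psi_j\le E_0$.

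For $j\ge2$, a step at $c_j$ follows either a successful forward action at $c_{j-1}$ or a forward action at $c_j$. So $v_j\le pf_{j-1}+f_j$, which gives

$$f_j\le2\psi_j+pf_{j-1}.$$

Since $f_1\le\lambda H$, the expected number of arm pulls is at most

$$pf_\ell\le2pE_0+p^\ell\lambda H\le2pE_0+\tfrac14.$$

**Change of measure.** Suppose that $E_0<\kappa k/(1408\ell)$. Let $\mathbb P_i$ be the law of the history when all tasks are $U_i$. Each pull of arm $i$ contributes $-\frac12\ln(1-16\Gamma^2)\le11\Gamma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$, and other steps contribute nothing. Hence

$$\frac1k\sum_{i=1}^k\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{88\ell E_0}{\kappa k}+\frac{11\Gamma^2}{4}\le\frac18.$$

By the inequalities of Pinsker and Jensen, the average total-variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at most $1/4$.

Each visit to the tree lasts at most $\ell$ steps and follows at least $\ell$ corridor steps. So at least half of all steps are in the corridor, and the expected number of timid steps under $\mathbb P_0$ is at least $\lambda H/2-E_0$. The number of timid steps lies in $[0,\lambda H]$. Therefore $E_1\ge\lambda H/2-E_0-\lambda H/4$. ∎

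### C.3 Proof of Proposition 6

Form $\nu=\lfloor T/\lambda\rfloor\ge r$ consecutive blocks of $\lambda$ tasks. Mark each independently with probability $q=r/(2\nu)\le1/2$. The first $r$ marked blocks become bursts, with independent uniform types among $U_1,\dots,U_k$. All other tasks are $U_0$.

Call a block *live* if fewer than $r$ earlier blocks are marked. By Markov's inequality, each block is live with probability at least $1/2$. Condition on the past of a live block and apply Lemma 5. The expected number of mistakes in the block is

$$(1-q)E_0+qE_1\ge\min\Big\{\frac{\kappa k}{2816\,\ell},\ \frac{q\lambda H}{4}\Big\}.$$

Summing over blocks, with $\nu\ge T/(2\lambda)$ and $\nu q=r/2$, proves the claim. ∎

### C.4 Proof of Theorem 3

**Choice of parameters.** Let $b$ be the largest budget with $\kappa bT\le HG_\sigma(b)$. One exists because $G_\sigma\ge1$. If $b<n$, then $\Phi(\sigma)\le2\kappa bT+HG_\sigma(2b)<4\kappa bT$. So in all cases

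$$\min\{\Phi(\sigma),\kappa nT\}\le4\kappa bT.$$

Let $k=2^j$ attain the maximum in $G_\sigma(b)$, and let $\lambda=\min\{k/b,T\}$, a positive integer. By Lemma 1(b), $f:=F_\sigma(k,\lambda)$ equals $G_\sigma(b)$ and lies in $[\lambda,T]$. Set $r=\lfloor f/\lambda\rfloor$, so that $f/2\le r\lambda\le f$.

Now $\kappa kT/\lambda\ge\kappa bT$ and $r\lambda H\ge\kappa bT/2$. Proposition 6 therefore gives $\Omega(\kappa bT/\ell)$ mistakes.

**Every resulting $\sigma'$ satisfies $\sigma'\preceq\sigma$.** Fix $k'\ge1$ and $\mu\ge1$. If $\mu\ge T$, then $F_\sigma(k',\mu)=T$ and there is nothing to prove. Otherwise $\mu\le F_\sigma(k',\mu)$.

A single slot can serve $\sigma'$ by keeping $U_0$ and bypassing the bursts, or by loading at the start of every run. With Lemma 1(a), this gives

$$F_{\sigma'}(k',\mu)\le\mu+2r\min\{\lambda,\mu\}\le\mu+2f\min\{1,\mu/\lambda\}\le\mu+2F_\sigma(k,\mu).$$

Suppose that $k'\le k$, or that at most $k$ types occur more than $\mu$ times in $\sigma$. Then Lemma 1 gives $F_\sigma(k,\mu)\le F_\sigma(k',\mu)$, so the right side is at most $3F_\sigma(k',\mu)$.

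In the remaining case, $k'\ge k+1$ and $F_\sigma(k',\mu)\ge(k+1)\mu$. Since $\sigma'$ has at most $k+1$ types, $F_{\sigma'}(k',\mu)\le(k+1)\mu$. ∎

## D. Proof for Theorem 4

We use the following result on PAC-Explore (Guo and Brunskill 2015; Lemma 5 of Brunskill and Li 2015).

> There is an absolute constant $c$ with the following property. In an MDP of diameter at most $D$ with at most $N$ successors per pair, if $m\ge cND^2\ln(SA/\delta')$, then with probability at least $1-\delta'$ PAC-Explore tries every pair $m$ times within $cSADm$ steps.

Below, "with high probability" means with failure probability $\delta/\mathrm{poly}(n,T)$, for a polynomial large enough to cover all subroutine calls.

**Estimates.** Record a sample of $(s,a)$ as the indicator vector of the next state, followed by the reward. This vector has mean $\theta(s,a)$ and norm at most $\sqrt2$. By the bounded-differences inequality, the average of $u$ samples has $\ell_2$ error $O(\sqrt{\iota/u})$ with high probability. Its transition part then has $\ell_1$ error $O(\sqrt{N\iota/u})$. We always decide to record a sample before seeing it, so each set of samples is a prefix of an i.i.d. sequence.

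**Exploring.** Run PAC-Explore with $m=\lfloor H/(2cSAD)\rfloor$ for at most $H/2$ steps, and keep the first $m$ samples of each pair. By Assumption 3, with high probability it finishes, and every estimate has $\ell_2$ error at most $\Gamma/8$ and transition error at most $1/(16D)$ in total variation.

Two such estimates of one type differ by at most $\Gamma/4$ at every pair. Estimates of distinct types differ by more than $3\Gamma/4$ at some pair. So we can match the task to a stored type, or store its estimate as $\hat\theta_W$ for a new type $W$. The samples join the *pool* of that type.

A type is *mastered* once its pool has $m_\epsilon=\Theta(N\iota\,\epsilon^{-2}(1-\gamma)^{-4})$ samples of each pair. With high probability, these give reward errors and $\ell_1$ transition errors of at most $\epsilon(1-\gamma)^2/2$. By the simulation lemma, all policy values are then accurate to $\epsilon/2$. An optimal policy of this empirical model is thus $\epsilon$-optimal at every state, and we store it.

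**Testing.** The procedure $\mathrm{Test}(W,s,a)$ tries to collect $u=\Theta(\iota/\Gamma^2)$ samples of $(s,a)$ in at most $8u$ attempts. An attempt follows the policy that maximizes, under $\hat\theta_W$, the probability of reaching $s$ within $2D$ steps, and takes $a$ on arrival. The test accepts if it collects $u$ samples and their average is within $\Gamma/2$ of $\hat\theta_W(s,a)$. It takes $O(\kappa\iota)$ steps.

Suppose that $M_t=W$. By Markov's inequality, some policy reaches $s$ within $2D$ steps with probability at least $1/2$. The estimate changes every such probability by at most $1/8$. So each attempt succeeds with conditional probability at least $1/4$, and the test accepts with high probability.

If instead $\|\theta_{M_t}(s,a)-\hat\theta_W(s,a)\|_2>5\Gamma/8$, then with high probability the test rejects. It either lacks samples or has an average within $\Gamma/8$ of $\theta_{M_t}(s,a)$.

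**One task.** Obtain a shortlist and a probing decision from Algorithm 1, and proceed as follows.

1. Scan the shortlist, keeping a champion $W$. For each challenger, run $\mathrm{Test}(W,s,a)$ at the pair where the two stored estimates differ most. Replace $W$ by the challenger if the test rejects.
2. When probing, run $\mathrm{Test}(W,s,a)$ at every pair. If some test rejects or the shortlist is empty, explore and report the type found.
3. In all other cases with a nonempty shortlist, report $W$. If $W$ is mastered, follow its stored policy from then on. Otherwise, explore.

Any remaining actions are arbitrary. There are $O(Jn)$ tests, which fit within $H/2$ steps by Assumption 3.

**Correctness.** Suppose that no subroutine fails. The true type is never replaced as champion. As a challenger it always wins, because at the chosen pair its true parameters are more than $3\Gamma/4-\Gamma/8=5\Gamma/8$ from $\hat\theta_W$. So the knockout returns $M_t$ whenever $M_t$ is shortlisted. In a probe, a wrong champion is more than $7\Gamma/8$ from the truth at some pair and is rejected.

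Up to the first failure, the run is therefore a legal play of the coupon-recall game. Extend it legally after a failure, so that Theorem 2 applies. Failures have total probability at most $\delta/2$.

**Mistakes.** A task with $M_t$ outside the shortlist has at most $H$ mistakes. If $M_t$ is shortlisted and mastered, mistakes occur only during tests. Since $SA<8n$, these two kinds of task contribute $O(\iota)$ times the loss of the game, which is $O(\iota^5\Phi)$.

Every other task adds $m$ samples per pair to a stored but unmastered type. This happens at most $m_\epsilon/m$ times per type, at a total cost of $CHm_\epsilon/m=O(\iota C\zeta)$. ∎

## E. Proofs for the Examples

### E.1 Proof of Corollary 7

Since $H\ge\kappa C$, the first row is the case $R=T$ of the second.

**Second row, upper bound.** Let $E$ be the stated rate, and let $b$ be the smallest budget that is at least $E/(\kappa T)$. We have $F_\sigma(k,\lambda)\le\lambda R$ for all $k$, and $F_\sigma(k,\lambda)\le\lambda C$ for $k\ge C$.

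Levels with $2^j\ge C$ thus contribute at most $HCn/b\le E$ to $HG_\sigma(b)$. Levels with $2^j<C$ occur only if $b<C$. In that case $E<\kappa CT$, so $E\ge\sqrt{\kappa CRHT}$, and they contribute at most $HCR/b\le E$. Hence $\Phi\le3E$, and Theorem 4 applies.

**Second row, lower bound.** For $k\le n$ and $1\le r\le T/2$, take

$$\lambda=\Big\lceil\tfrac12\sqrt{\kappa kT/(rH)}\Big\rceil.$$

Then $r\lambda\le T$, because $\kappa k\le H$. Proposition 6 gives $\tilde\Omega(\min\{\kappa kT,\sqrt{\kappa krHT}\})$ mistakes on sequences with at most $2r+1$ runs and $\min\{k,r\}+1$ types. The choices $(k,r)=(C-1,\lfloor(R-1)/2\rfloor)$ and $(k,r)=(n,\lfloor(C-1)/2\rfloor)$ yield the two terms.

**Third row.** Let $k_*=(H/\kappa)^{1/(1+\beta)}$, which lies in $[1,n]$. Let $b$ be the smallest budget that is at least $k_*$. Giving permanent slots to the $b$ commonest types shows that $G_\sigma(b)\le n+Tb^{-\beta}$. Since $Hn\le\kappa T$, we get $\Phi\le4\kappa k_*T$.

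For the lower bound, apply Proposition 6 with $\lambda=1$, $k=\lfloor k_*\rfloor$ and $r=\lfloor Tk^{-\beta}\rfloor\ge1$. The resulting sequences have at most $k+1$ types, and at most $Tk^{-\beta}$ tasks other than $U_0$, so they lie in the class. The bound is $\tilde\Omega(\min\{\kappa kT,rH\})=\tilde\Omega(\kappa k_*T)$. ∎

### E.2 Proof of Corollary 8

Apply Lemma 5 with $\lambda=1$ and $k=C-1$ to each task of the second half. Retention gives $E_1\le H/8$, so

$$E_0\ge\min\Big\{\frac{\kappa(C-1)}{1408\,\ell},\ \frac H8\Big\}=\Omega(\kappa C/\ell).$$

Summing over these $T/2$ tasks proves the lower bound. The upper bound is the second row of Corollary 7 with $R=C$, whose rate is at most $2\sqrt{\kappa nCHT}\le\kappa nT$. ∎
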